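# Hölder Stability of $l_q$ $(0<q<1)$ Synthesis under the Dictionary Null Space Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** The null space property $D$-NSP$_q$ characterizes exact recovery of dictionary-sparse signals by $l_q$-synthesis. It has also been asserted to characterize recovery with an error linear in the noise and in the sparse approximation error. We show that this assertion fails for every $0<q<1$, and we prove a replacement. For all real dictionaries and sensing matrices, $D$-NSP$_q$ of order $k$ is equivalent to Hölder stable recovery. The exponent depends only on $q$, $k$ and the number $m$ of measurements, while the constant depends on the matrices. For $k=2$ and large $m$, the best exponent lies between $q/(2m-1)$ and $3q/m$. For $k\ge2$ and $m\ge C_qk$, it is at most $q(3(k-1)/m)^{k-1}$. For a fixed dictionary and almost every sensing matrix with the property, the error is linear in the noise and has exponent $q$ in the approximation error. For $k=2$ and a suitable Parseval frame, this exponent cannot be improved on an open set of sensing matrices.

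**Key words:** *compressed sensing, frame sparse, $l_q$-synthesis, null space property, Łojasiewicz inequality*

**Mathematics Subject Classification:** *94A12, 14P10, 90C26*

## 1 Introduction

Compressed sensing seeks to recover a signal $x_0\in\mathbb R^d$ from measurements $y=Ax_0+e$, where $A\in\mathbb R^{m\times d}$ and $\|e\|_2\le\epsilon$. For signals sparse in the standard basis, the null space property characterizes exact recovery by $l_q$-minimization [7]. It also yields an error bound that is linear in the noise and in the distance to the sparse vectors [1].

Many signals are sparse only in a redundant dictionary. Let $D\in\mathbb R^{d\times n}$ have rank $d$ and let $x_0=Dz_0$. The $l_q$-synthesis method returns $D\hat z$, where

$$\hat z\in\arg\min\|z\|_q^q\quad\text{subject to}\quad\|ADz-y\|_2\le\epsilon .\tag{1.1}$$

Writing $\sigma_k(z_0)=\min_{\|z\|_0\le k}\|z-z_0\|_q$, one would like to have

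$$\|D\hat z-x_0\|_2\le C_1\sigma_k(z_0)+C_2\epsilon .\tag{1.2}$$

For $q=1$, such bounds follow from a restricted isometry property of $AD$ [12]; see [4, 10] for later developments. Chen, Wang and Wang [5] introduced a null space property adapted to $D$. They proved that, for $q=1$ and real matrices, it is equivalent both to exact recovery and to (1.2).

Wu and Zhong [14] studied the $l_q$ version, $D$-NSP$_q$. They proved that it characterizes exact recovery and that a strong form, $D$-SNSP$_q$, implies (1.2). Their Theorem 3.4 asserts that the two properties coincide, which would make $D$-NSP$_q$ equivalent to (1.2). A block-sparse version is considered in [15].

In this paper we show that this last equivalence is false for every $q<1$, and we determine what $D$-NSP$_q$ does imply. The appropriate estimate is

$$\|D\hat z-x_0\|_2\le C\big(\delta+\|x_0\|_2^{1-\theta}\delta^{\theta}\big),\qquad\delta=\sigma_k(z_0)+\epsilon ,\tag{1.3}$$

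which is (1.2) when $\theta=1$. We prove the following.

- $D$-NSP$_q$ is equivalent to (1.3) with an exponent $\theta>0$ depending only on $q,m,k$. Thus the hypothesis $D$-SNSP$_q$ can be removed, for dictionaries of any size, at the cost of an exponent (Theorem 3.1).
- This cost is unavoidable. The best exponent has order $q/m$ for $k=2$ and large $m$, and it is exponentially small when $k$ is a suitable fixed fraction of $m$ (Theorem 3.2).
- For almost every $A$ with $D$-NSP$_q$, the error is $O(\|z_0\|_q^{1-q}\sigma_k(z_0)^q+\epsilon)$ (Theorem 3.3). For $k=2$, this power of $\sigma_k$ is attained on an open set of matrices (Theorem 3.4).

Deriving error bounds from Łojasiewicz inequalities is standard, and we use the uniform versions of Basu and Mohammad-Nezhad [2]. Our extremal examples realize, inside a synthesis problem, the classical chain $t_{j+1}=t_j^r$ for these inequalities [13], [2, Example 1]. Theorem 3.3 uses an idea of Liu, Jin and Gu [9], who linked noise robustness to the interior of the exact recovery set in the basis case.

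Section 2 contains definitions and lemmas. Section 3 states and proves the main theorems.

## 2 Preliminaries

Throughout, $0<q<1$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The columns of $D$ are called atoms, and $D\Sigma_k$ is the set of combinations of at most $k$ atoms. Constants $c,C>0$ may depend on $q$ and on the matrices at hand, and $C_q$ depends only on $q$. Put

$$N_D(x)=\min\{\|z\|_q^q:Dz=x\}.$$

This function is subadditive, satisfies $N_D(sx)=|s|^qN_D(x)$, and is comparable to $\|x\|^q$.

**Definition 2.1** ([5, 14]). $A$ satisfies $D$-NSP$_q$ of order $k$ if, whenever $Dv\in\ker A\setminus\{0\}$ and $|T|\le k$, there is $u\in\ker D$ with $\|v_T+u\|_q^q<\|v_{T^c}\|_q^q$.

By [14, Theorem 3.1], this holds if and only if (1.1) with $\epsilon=0$ recovers every signal in $D\Sigma_k$. Equivalently,

$$N_D(x+h)>N_D(x)\qquad(x\in D\Sigma_k,\ h\in\ker A\setminus\{0\}).\tag{2.1}$$

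**Definition 2.2.** Let $\theta_q(m,k)$ be the supremum of the $\theta\in(0,1]$ with the following property. Whenever $A$ has at most $m$ rows and satisfies $D$-NSP$_q$ of order $k$, there is $C$ such that (1.3) holds for all $z_0,e,\epsilon$ and all minimizers $\hat z$. The dictionary $D$ and its dimensions are arbitrary.

The first lemma is well known.

**Lemma 2.3.** *If $z$ minimizes $\|\cdot\|_q^q$ on an affine space $z+K$, then no nonzero vector of $K$ is supported in $\operatorname{supp}z$.*

*Proof.* For such a vector $w$, the function $s\mapsto\|z+sw\|_q^q$ would be strictly concave near $0$. □

Consider the index sets $S$ for which the corresponding columns of $AD$ form a basis of $\operatorname{ran}A$. Let $Z_Sx$ be the vector supported in $S$ with $ADZ_Sx=Ax$. It is linear in $x$ and has at most $m$ nonzero entries. Define

$$H_Sx=DZ_Sx-x,\qquad\Gamma_S(x)=\max_{S'}\big(\|Z_Sx\|_q^q-\|Z_{S'}x\|_q^q\big)\ge0 .$$

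By Lemma 2.3, the minimizers on $\{z:ADz=Ax\}$ are exactly the vectors $Z_Sx$ with $\Gamma_S(x)=0$. Hence $D$-NSP$_q$ implies

$$x\in D\Sigma_k,\quad\Gamma_S(x)=0\quad\Longrightarrow\quad H_Sx=0.\tag{2.2}$$

**Lemma 2.4.** *Let $L\ge q$. If $\|H_Sx\|^L\le C\,\Gamma_S(x)$ for all $S$ and all unit vectors $x\in D\Sigma_k$, then (1.3) holds with $\theta=q/L$.*

*Proof.* Let $T$ index the $k$ largest entries of $z_0$ in modulus, and let $x=D(z_0)_T$. Then $\|x-x_0\|\le C\delta$ and $\|AD\hat z-Ax\|\le C\delta$. Choose $x'$ with $Ax'=AD\hat z$ and $\|x'-x\|\le C\delta$.

The vector $\hat z$ is also a minimizer on $\{z:ADz=Ax'\}$, so $\hat z=Z_Sx'$ with $\Gamma_S(x')=0$ for some $S$. The function $\Gamma_S$ is $q$-Hölder, so $\Gamma_S(x)\le C\delta^q$. Homogeneity gives $\|H_Sx\|\le C\|x\|^{1-\theta}\delta^\theta$. Now use $\|x\|\le\|x_0\|+C\delta$ and

$$D\hat z-x_0=DZ_S(x'-x)+H_Sx+(x-x_0).\qquad\square$$

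"Definable" will refer to the real field with restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded [11].

**Lemma 2.5** ([2, Theorems 3 and 1]). *Let $f,g:\mathbb R^k\to\mathbb R$ be continuous, and suppose that $g$ vanishes at every zero of $f$ in the closed unit ball. Then $|g|^L\le C|f|$ on that ball in each of the following cases.*

*(a) Both graphs are finite Boolean combinations of members of a definable family $\mathcal F$. Here $L$ depends only on $\mathcal F$.*

*(b) Both graphs are finite Boolean combinations of sign conditions on polynomials of degree at most $\Delta$, where $\Delta\ge2$. Here $L\le(8\Delta)^{2(k+7)}$.*

We next give a way to construct unstable examples. Let $k\ge2$ and $V=\mathbb R\times\mathbb R^{k-1}$. Write its elements as $v=(a,t)$, and let $o=(1,0)$. Let $D'$ be a dictionary of a space $X'\supset V$ such that $k$ of its atoms span $V$, and put $N'=N_{D'}$. Let $G:V\to\mathbb R^\ell$ be linear, with $\ell>k$. Define

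$$g(v)=\|Gv\|_q^q,\qquad g^{(k)}(v)=g(v)-2\max_{|T|\le k}\|(Gv)_T\|_q^q,$$

$$\omega(v)=\sup_{x\in D'\Sigma_{k-1}}\big(N'(x)-N'(x-v)\big).$$

Form the quotient spaces

$$X=(X'\times\mathbb R^\ell)/\mathbb R(-o,Go),\qquad Y=(X'\times\mathbb R^\ell)/\{(-v,Gv):v\in V\}.$$

Let $D(z',w)$ be the class of $(D'z',w)$ in $X$, and let $A:X\to Y$ be the natural map. Choose coordinates on $X$ so that $DD^T=I$, which makes $D$ a Parseval frame. The matrix $A$ has $\dim X'+\ell-k$ rows.

**Lemma 2.6.** *Let $L\ge1$ and assume the following.*

*(G1) $g(o)=N'(o)$, the vector $Go$ has no zero entry, and $N'|_V$ is Lipschitz near $o$.*

*(G2) $g(v)>N'(v)$ and $g^{(k)}(v)>\omega(v)$ whenever $t\ne0$.*

*(G3) $g(1,t_\nu)-N'(1,t_\nu)\le C\|t_\nu\|^L$ along a sequence of nonzero vectors $t_\nu\to0$.*

*Then $A$ satisfies $D$-NSP$_q$ of order $k$. Moreover, there is a bounded sequence $z_\nu$ with $0<\sigma_k(z_\nu)\to0$ such that every noiseless minimizer for $y=ADz_\nu$ satisfies*

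$$\|D\hat z-Dz_\nu\|\ge c\,\sigma_k(z_\nu)^{q/L}.$$

*Proof.* Let $z_0=(z',w)$ and $x=D'z'$. The feasible vectors of the noiseless problem are $(z'',w+Gv)$ with $v\in V$ and $D'z''=x-v$. So the problem is to minimize

$$\Psi(v)=N'(x-v)+\|w+Gv\|_q^q .$$

The resulting signal error is the class of $(-v,Gv)$ in $X$, whose norm is comparable to $\|t\|$.

Suppose that $z_0$ is $k$-sparse and $t\neq0$. If $w=0$, then $\Psi(v)-\Psi(0)\ge g(v)-N'(v)>0$. If $w\ne0$, then $x\in D'\Sigma_{k-1}$, and $\Psi(v)-\Psi(0)\ge g^{(k)}(v)-\omega(v)>0$. Every minimizer therefore has $t=0$, which proves exact recovery.

For the second claim, note that $G$ is injective by (G1) and (G2). Fix $w\notin\operatorname{ran}G$, so that

$$\|sw+Gv\|_q^q\ge c(|s|^q+\|v\|^q).\tag{2.3}$$

Let $x_\nu=(1,t_\nu)$ and $s_\nu=K\|t_\nu\|^{L/q}$, with $K$ to be chosen. Take $z_\nu=(z_\nu',s_\nu w)$, where $z'_\nu$ represents $x_\nu$ in the $k$ atoms spanning $V$. Then $\sigma_k(z_\nu)\le Cs_\nu$. Let $v_\nu$ minimize the corresponding function $\Psi_\nu$.

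The sequence $v_\nu$ is bounded, and its limit points minimize $N'(o-v)+g(v)$. By (G2) this function exceeds $N'(o)$ when $t\ne0$. At $v=ao$ it equals $(|1-a|^q+|a|^q)N'(o)$. The only possible limit points are therefore $0$ and $o$.

For $v$ in a fixed small neighborhood of $0$ and large $\nu$, (G1) and (2.3) give

$$\Psi_\nu(v)\ge N'(x_\nu)-C\|v\|+c\|v\|^q+cs_\nu^q\ge N'(x_\nu)+cK^q\|t_\nu\|^L .$$

On the other hand, (G1) and (G3) give

$$\Psi_\nu(x_\nu)\le N'(x_\nu)+C\|t_\nu\|^L+Cs_\nu ,$$

with constants independent of $K$. Since $s_\nu=o(\|t_\nu\|^L)$, a large fixed $K$ excludes the limit point $0$.

Near $o$, the functions $v\mapsto\|s_\nu w+Gv\|_q^q$ are uniformly Lipschitz for large $\nu$. Hence

$$\Psi_\nu(v)-\Psi_\nu(x_\nu)\ge c\|v-x_\nu\|^q-C\|v-x_\nu\|,$$

which is positive for $v\ne x_\nu$ close to $o$. Thus $v_\nu=x_\nu$ for large $\nu$, and the error is at least $c\|t_\nu\|=c'\,s_\nu^{q/L}$. Since recovery is not exact, $\sigma_k(z_\nu)>0$. □

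Call a function *realizable in dimension $j$* if it equals $N_{D_*}\circ\iota$, where $D_*$ is a dictionary of a space of dimension at most $j$ and $\iota$ is linear. A function $\min_u\|Ev+Uu\|_q^q$ with $j$ rows is realizable in dimension $j-\operatorname{rank}U$: take for $D_*$ the quotient map onto $\mathbb R^j/\operatorname{ran}U$. Sums are realized by direct sums.

Fix $\lambda$ with $1/2<\lambda<2/(2+2^q)$. On $\mathbb R^2$ define

$$\mu(w)=|w_1|^q+|w_2|^q,\qquad\psi(w)=\lambda\big(|w_1|^q+|w_2|^q+|w_1+w_2|^q\big),$$

$$N_0(x)=\min_w\big(\psi(w)+\mu(x-w)\big).$$

The function $N_0$ is realizable in dimension $3$. Subadditivity gives $\psi(w)\ge2\lambda\|w\|_\infty^q$.

**Lemma 2.7.** *We have $N_0\le\psi$, with equality near $(1,1)$. There are $\eta,\gamma\in(0,1)$, depending only on $q$, such that every $x$ in the cone $\mathcal C=\{|x_1|\le\eta|x_2|\}$ satisfies*

$$N_0(x)-N_0(x-v)\le(1-\gamma)\psi(v)\qquad(v\in\mathbb R^2).\tag{2.4}$$

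*In particular, $N_0\le(1-\gamma)\psi$ on $\mathcal C$.*

*Proof.* Taking $w=x$ gives $N_0\le\psi$. By Lemma 2.3, the minimum is attained at one of

$$x,\quad 0,\quad(x_1,0),\quad(0,x_2),\quad(x_1,-x_1),\quad(-x_2,x_2).$$

At $x=(1,1)$ the first point has value $\lambda(2+2^q)<2$. The others have value $2$, $2\lambda+1$ or $2\lambda+2^q$, each at least $2$. By continuity, the first point stays optimal nearby.

Let $x\in\mathcal C$ and $r=\|w\|_\infty$. Each coordinate contributes at most $r^q$ to $\mu(x)-\mu(x-w)$. If $|x_2|\le r/\sqrt\eta$, the first contributes at most $|x_1|^q\le\eta^{q/2}r^q$. Otherwise the second contributes at most $|x_2|^{q-1}r\le\eta^{(1-q)/2}r^q$. Since $2\lambda>1$, a small $\eta$ gives

$$\mu(x)-\mu(x-w)\le(1-\gamma)\psi(w)$$

for some $\gamma\in(0,1)$. Consequently, for all $w$,

$$\psi(w)+\mu(x-v-w)\ge\psi(w)+\mu(x)-(1-\gamma)\psi(v+w)\ge N_0(x)-(1-\gamma)\psi(v).$$

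Minimizing over $w$ proves (2.4), and $v=x$ gives the last claim. □

**Lemma 2.8.** *Let $k,p\ge2$ and $L=(2p-1)^{k-1}$. On $V$ there are a function $f_*$, realizable in dimension $(k-1)(p+2)$, and a function $g_*=\|G_*\cdot\|_q^q$, where $G_*$ has at most $(k-1)(2p+3)$ rows, with the following properties.*

*(a) $f_*\le g_*$, $f_*(o)=g_*(o)$, the vector $G_*o$ has no zero entry, and $f_*$ is Lipschitz near $o$.*

*(b) $f_*(1,t)<g_*(1,t)$ for all small $t\ne0$.*

*(c) $(g_*-f_*)(1,t)=O(\|t\|^L)$ along a sequence of nonzero vectors $t\to0$.*

*Proof.* Let $\chi(u)=|1+u|^q-|1-u|^q$. Near $0$ it equals $2\sum_{i\text{ odd}}\binom qiu^i$, and none of these coefficients vanishes. Solve the Vandermonde system

$$\sum_{l=1}^pc_l\,l^{2i-1}=0\quad(1\le i<p),\qquad\sum_{l=1}^pc_l\,l^{2p-1}=1 .$$

Then $\phi(u)=\sum_lc_l\chi(lu)$ has a zero of exact order $2p-1$ at $0$. With the convention $t_k=0$, and omitting terms with $c_l=0$, put

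$$P_j(a,t)=\sum_l|c_l|\,|a+\operatorname{sgn}(c_l)\,l\,t_j|^q+|a-t_{j+1}|^q\qquad(1\le j<k).$$

Then $P_j(1,t)-P_j(-1,t)=\phi(t_j)-\chi(t_{j+1})$.

The function $P_j$ is $q$-Hölder in $a$ with constant $1+\sum|c_l|$. Concavity gives

$$|u-a|^q+|u+a|^q-|2a|^q\ge(2-2^q)\min_\pm|u\pm a|^q .$$

So, with $\Lambda=(1+\sum|c_l|)/(2-2^q)$,

$$f_j(a,t):=\min_u\big(P_j(u,t)+\Lambda|u-a|^q+\Lambda|u+a|^q\big)=\Lambda|2a|^q+\min_\pm P_j(\pm a,t).$$

This function is realizable in dimension $p+2$. Put

$$g_j(a,t)=\Lambda|2a|^q+\tfrac12P_j(a,t)+\tfrac12P_j(-a,t),\qquad f_*=\sum_jf_j,\qquad g_*=\sum_jg_j .$$

Then (a) holds, and

$$(g_*-f_*)(1,t)=\frac12\sum_{j=1}^{k-1}|\phi(t_j)-\chi(t_{j+1})| .$$

If this vanishes for a small $t$, then successively $t_{k-1}=0,\dots,t_1=0$. This proves (b).

For (c), let $t_1=s\to0^+$ and $t_{j+1}=\chi^{-1}(\phi(t_j))$ for $j\le k-2$, using the local inverse of $\chi$. Then $\|t\|\asymp s$, and the only remaining term is $\frac12|\phi(t_{k-1})|\asymp s^L$. □

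**Lemma 2.9.** *For $0<\rho<1$ and $k\ge2$ there is $W\in\mathbb R^{M\times(k-1)}$, with $2k/\rho\le M\le C_0k/\rho^2$ and $C_0$ absolute, such that any $k-1$ rows of $W$ are independent and*

$$\|(Wt)_I\|_q^q\le\rho\|Wt\|_q^q\qquad(|I|\le2k).$$

*Proof.* By Kashin's theorem [8], there is an absolute $c_0\in(0,1]$ such that every $\mathbb R^M$ has a subspace of dimension $\lfloor M/2\rfloor$ on which $\|w\|_1\ge c_0\sqrt M\|w\|_2$. Take $M=\lceil8k/(c_0\rho)^2\rceil$ and an injective $W$ with range in that subspace. After a small perturbation, any $k-1$ rows are independent and the inequality holds with $c_0/2$.

Let $w=Wt\neq0$, and let $I$ index its $2k$ largest entries in modulus. By Cauchy–Schwarz, $\|w_I\|_1\le\rho\|w\|_1$. In particular $\alpha=\min_{i\in I}|w_i|>0$. As in [7],

$$\|w_I\|_q^q\le\alpha^{q-1}\|w_I\|_1\le\frac{\rho}{1-\rho}\,\alpha^{q-1}\|w_{I^c}\|_1\le\frac\rho{1-\rho}\|w_{I^c}\|_q^q.\qquad\square$$

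## 3 Main Results

**Theorem 3.1.** *Let $0<q<1$ and $m,k\ge1$. There is $\theta\in(0,1]$, depending only on $q,m,k$, such that the following are equivalent for every dictionary $D\in\mathbb R^{d\times n}$ and every $A\in\mathbb R^{m\times d}$.*

*(i) $A$ satisfies $D$-NSP$_q$ of order $k$.*

*(ii) There is $C=C(A,D,q,k)$ such that (1.3) holds for all $z_0$, all $\|e\|\le\epsilon$ and all solutions of (1.1).*

*One can take $\theta=1$ if $k=1$, and $\theta=q/(2m-1)$ if $k=2$. If $q$ is rational with denominator $b$, one can take $\theta=(2b)^{-C_0km}$ for every $k$, with $C_0$ absolute.*

*Proof.* Taking $\delta=0$ shows that (ii) implies (i). Assume (i). It suffices to verify the hypothesis of Lemma 2.4 for a fixed $S$ on a fixed span $E$ of at most $k$ atoms, since there are finitely many such pairs.

*General $k$.* Choose a linear map $J$ taking the unit ball of $\mathbb R^k$ onto that of $E$. Put $f(\xi)=\Gamma_S(J\xi)$ and $g(\xi)=\|H_SJ\xi\|$. By (2.2), $g$ vanishes wherever $f$ does.

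We can write $g(\xi)=\|R\xi\|$ with $R\in\mathbb R^{k\times k}$. The function $f$ is a finite maximum of functions

$$F(\xi)=\|P\xi\|_q^q-\|Q\xi\|_q^q,\qquad P,Q\in\mathbb R^{m\times k}.$$

Its graph is therefore a Boolean combination of sets $\{\tau\ge F(\xi)\}$ and $\{\tau=F(\xi)\}$. These sets and the graph of $g$ belong to one definable family, parametrized by $P,Q,R$, which depends only on $q,m,k$. Lemma 2.5(a) gives an exponent $L=L(q,m,k)$, which we may increase to be at least $1$.

*Rational $q$.* Each of the above sets is the projection, along $2m$ variables, of a set described by polynomials of degree at most $2b$. Indeed, for each linear form $l(\xi)$ in $F$, introduce $u\ge0$ with $u^{2b}=l(\xi)^{2qb}$. Eliminating one block of $j$ existential variables from polynomials of degree $\Delta\ge2$ yields polynomials of degree $\Delta^{O(j)}$ [3]. Lemma 2.5(b) thus gives $L\le(2b)^{O(km)}$. Finally, $q\ge1/b$.

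*The case $\dim E\le1$.* There are at most two unit vectors in $E$, so (2.2) gives the inequality with any $L>0$. For $k=1$ take $L=q$.

*The case $k=\dim E=2$.* By compactness, it suffices to prove the inequality with $L=2m-1$ near each unit vector $x_*\in E$. This is clear if $\Gamma_S(x_*)>0$. Otherwise $H_Sx_*=0$.

Let $x_1\in E$ be either unit vector orthogonal to $x_*$, and put $x(s)=x_*+sx_1$. We may assume $H_Sx_1\ne0$. Then $\|H_Sx(s)\|=cs$, and (2.2) gives $\Gamma_S(x(s))>0$ for $s>0$. For small $s>0$, each function in the maximum defining $\Gamma_S(x(s))$ has the form

$$c_0s^q+\sum_{i=1}^{r}c_i(1+\alpha_is)^q,\qquad r\le2m,$$

with distinct $\alpha_i$. The $j$-th Taylor coefficient of the sum is $\binom qj\sum_ic_i\alpha_i^j$. By the Vandermonde determinant, the coefficients with $0\le j<r$ all vanish only if $c_1=\dots=c_r=0$.

Each function is therefore either zero for small $s$, or asymptotic to $c's^\beta$ with $c'\ne0$ and $\beta\le2m-1$. Since their maximum is positive, one of them has $c'>0$. Hence $\Gamma_S(x(s))\ge cs^{2m-1}$ for small $s$. Normalizing $x(s)$ changes only the constants. □

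The next theorem shows that the exponent must deteriorate with both $m$ and $k$.

**Theorem 3.2.** *For every $0<q<1$ there is $C_q$ such that, for $k\ge2$ and $m\ge C_qk$,*

$$0<\theta_q(m,k)\le q\Big(\frac{3(k-1)}m\Big)^{k-1}.$$

*The upper bound holds already for Parseval frames and noiseless measurements. In particular,*

$$\frac q{2m-1}\le\theta_q(m,2)\le\frac{3q}m\qquad(m\ge2C_q).$$

*Proof.* The lower bounds are Theorem 3.1. For the upper bound, fix $p\ge2$. We verify the hypotheses of Lemma 2.6 with $L=(2p-1)^{k-1}$.

*Step 1: the dominant terms.* Take $\gamma$ and $\mathcal C$ from Lemma 2.7, put $\rho=\gamma/30$, and take $W$ from Lemma 2.9. Then $M\le C_qk$. For $v=(a,t)$ define

$$\pi_iv=(a,\,a+(Wt)_i),\qquad f_1(v)=\sum_{i=1}^MN_0(\pi_iv),\qquad g_1(v)=\sum_{i=1}^M\psi(\pi_iv).$$

Both sums are positive for $v\ne0$. Also $f_1\le g_1$, with equality near $o$.

Since $1/2<\lambda<2/3$, the value $\psi(\pi_iv)$ lies between $1/3$ and $3$ times $|a|^q+|(Wt)_i|^q$. Lemma 2.9 therefore gives

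$$\sum_{i\in I}\psi(\pi_iv)\le9\rho\,g_1(v)\qquad(|I|\le2k).\tag{3.1}$$

Any $k-1$ rows of $W$ are independent, so all but at most $k-2$ entries of $Wt$ have modulus at least $c\|t\|$. Hence there is $R_0$ such that

$$\|t\|\ge R_0|a|\quad\Longrightarrow\quad\pi_iv\in\mathcal C\ \text{ for all but at most $k-2$ indices }i.\tag{3.2}$$

By Lemma 2.7, $f_1(v)<g_1(v)$ for every nonzero $v$ in this region.

*Step 2: the small terms.* With $f_*,g_*$ from Lemma 2.8, put

$$f_2(a,t)=\tau f_*(a,\tau t),\qquad g_2(a,t)=\tau g_*(a,\tau t).$$

Choose $\tau>0$ so small that $g_2\le\rho g_1$ on $V$ and $f_2(1,t)<g_2(1,t)$ for $0<\|t\|\le R_0$. Together with Step 1 and homogeneity, this gives

$$f_1(v)+f_2(v)<g_1(v)+g_2(v)\qquad(t\ne0).\tag{3.3}$$

*Step 3: the dictionary.* Let $X'$ be the direct sum of $M$ spaces realizing the functions $N_0\circ\pi_i$ and one space realizing $f_2$. Give it the union of their dictionaries. The associated linear map $V\to X'$ is injective, because $f_1>0$ off the origin. We identify $V$ with its image, so that $N'|_V=f_1+f_2$.

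Let $u_1,\dots,u_{k-1}$ be the standard basis of $\mathbb R^{k-1}$, and let $u_k=-\sum_{i<k}u_i$. Add the $k$ atoms $\beta(\beta',u_i)\in V$, where $\beta,\beta'>0$. They span $V$.

Any $k-1$ of the $u_i$ are independent. So, for small $\beta'$, every combination of $k-1$ added atoms satisfies $\|t\|\ge R_0|a|$. Next choose $\beta$ so small that $f_1+f_2\le1$ at each added atom. By subadditivity, adding these atoms does not change $N'$.

Let $G$ be the matrix of the weighted linear forms in $g_1+g_2$, so that $g=g_1+g_2$. Conditions (G1) and (G3) follow from Lemma 2.8 and from $f_1=g_1$ near $o$. The first half of (G2) is (3.3).

*Step 4: the second half of (G2).* Write an element of $D'\Sigma_{k-1}$ as $x+x'$, where $x$ uses added atoms and $x'$ uses original atoms. Let $I$ consist of the indices $i\le M$ for which $\pi_ix\notin\mathcal C$ or $x'$ has a nonzero component in the $i$-th summand. By (3.2), $|I|\le2k$.

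Apply (2.4) in the summands $i\notin I$ and subadditivity in all other summands. With (3.1), this gives

$$\omega(v)\le(1-\gamma)g_1(v)+9\rho g_1(v)+f_2(v)\le(1-\gamma+10\rho)g_1(v).$$

Any $k$ rows of $G$ contribute at most $9\rho g_1+g_2$ to $g$. Hence

$$g^{(k)}(v)\ge(1-18\rho)g_1(v)-g_2(v)\ge(1-19\rho)g_1(v).$$

Since $\gamma=30\rho$, we obtain $g^{(k)}(v)>\omega(v)$ for $v\ne0$.

*Step 5: the dimensions.* Lemma 2.6 now gives a pair $(A,D)$ satisfying $D$-NSP$_q$ for which (1.3) fails whenever $\theta>q/L$. The number of rows of $A$ is at most

$$\big(3M+(k-1)(p+2)\big)+\big(3M+(k-1)(2p+3)\big)\le6M+5k+3p(k-1).$$

Take $p=\lfloor m/(4(k-1))\rfloor$. If $m\ge C_qk$ with $C_q$ large enough, this number is at most $m$, we have $p\ge2$, and $2p-1\ge m/(3(k-1))$. □

Taking $k$ to be a small fixed fraction of $m$ makes the exponent exponentially small in $m$. For typical matrices, however, the dependence of the exponent on the dimensions disappears.

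**Theorem 3.3.** *Fix $0<q<1$, $D$, $k$ and $m$. Let $\mathcal E\subset\mathbb R^{m\times d}$ be the set of matrices satisfying $D$-NSP$_q$ of order $k$. Then $\mathcal E\setminus\operatorname{int}\mathcal E$ has Lebesgue measure zero. If $\mathcal E$ contains the open operator-norm ball of radius $r>0$ about $A$, then every solution of (1.1) satisfies*

$$\|D\hat z-x_0\|\le\Big(1+\frac1q\Big)\Big(1+\frac{\|A\|}r\Big)\|D\|\,\|z_0\|_q^{1-q}\sigma_k(z_0)^q+\frac{2\epsilon}r .\tag{3.4}$$

*Proof.* The set $\mathcal E\setminus\operatorname{int}\mathcal E$ is definable and has empty interior. By cell decomposition [6], it is a finite union of $C^1$ submanifolds of positive codimension, so it is null.

Write $N=N_D$. We claim that

$$x\in D\Sigma_k,\quad N(x+h)\le N(x)\quad\Longrightarrow\quad r\|h\|\le\|Ah\|.\tag{3.5}$$

Indeed, for $h\ne0$ the matrix $A-Ahh^T/\|h\|^2$ annihilates $h$. It thus violates (2.1), so its distance $\|Ah\|/\|h\|$ from $A$ is at least $r$.

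Let $\sigma=\sigma_k(z_0)$ and $\hat x=D\hat z$, and let $x=D(z_0)_T$ be as in Lemma 2.4. Every representation of $x_0$ is feasible. Therefore

$$N(\hat x)\le N(x_0)\le N(x)+\sigma^q=:K^q\le\|z_0\|_q^q .$$

If $K=0$, there is nothing to prove. Otherwise put $s=(1-\sigma^q/K^q)^{1/q}$. Then $N(s\hat x)\le N(x)$, and Bernoulli's inequality gives $1-s\le\sigma^q/(qK^q)$. Since $\|\hat x\|\le\|D\|K$ and $\|x-x_0\|\le\|D\|\sigma$,

$$\|\hat x-s\hat x\|+\|x-x_0\|\le B:=\Big(1+\frac1q\Big)\|D\|\,\|z_0\|_q^{1-q}\sigma^q .$$

By (3.5) and $\|A(\hat x-x_0)\|\le2\epsilon$, we have $r\|s\hat x-x\|\le2\epsilon+\|A\|B$. The triangle inequality gives (3.4). □

The power $q$ in (3.4) cannot be raised by discarding a further null set.

**Theorem 3.4.** *For every $0<q<1$ there are a Parseval frame $D$ of some $\mathbb R^{m+1}$ and a nonempty open set $\mathcal U\subset\mathbb R^{m\times(m+1)}$ with the following property. Every $A\in\mathcal U$ satisfies $D$-NSP$_q$ of order $2$, and yet there is a bounded sequence $z_\nu$ with $0<\sigma_2(z_\nu)\to0$ such that every noiseless minimizer for $y=ADz_\nu$ satisfies*

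$$\|D\hat z-Dz_\nu\|\ge c\,\sigma_2(z_\nu)^q .$$

*In particular, (1.2) fails for every $A\in\mathcal U$.*

*Proof.* Fix $0<\kappa<2^{1-q}-1$. Let $X'=V=\mathbb R^2$, with atoms $(1,1)$, $(1,-1)$ and $(0,\kappa^{-1/q})$. By Lemma 2.3,

$$N'(a,t)=\min\Big\{|a|^q+\kappa\big||a|-|t|\big|^q,\ \Big|\frac{a+t}2\Big|^q+\Big|\frac{a-t}2\Big|^q\Big\}.$$

Thus $N'$ is Lipschitz near $o$, and $N'(o)=1+\kappa$. Define

$$g(a,t)=(1-\kappa)|a|^q+\kappa|a+t|^q+\kappa|a-t|^q .$$

Then $g(o)=N'(o)$, and

$$g(a,t)-N'(a,t)\ge\kappa\big((|a|+|t|)^q-|a|^q\big).\tag{3.6}$$

We next show that $\omega(o)\le1$. Bounding the coordinates of the atoms gives $N'(a,t)\ge\max\{|a|^q,\kappa|t|^q\}$. For $x=s(1,\pm1)$, it follows that

$$N'(x)-N'(x-o)\le|s|^q-|s-1|^q\le1 .$$

For $x=(0,t)$, the same difference is at most $0$.

The function $\omega$ is even, $q$-homogeneous and continuous, and $\omega\le N'$. Together with (3.6) and $\omega(o)<g(o)$, this shows that $\omega<g$ on the whole unit circle.

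Form $G$ by repeating each of the three weighted linear forms in $g$ exactly $j$ times, with the factor $j^{-1/q}$. Then $\|Gv\|_q^q=g(v)$ and $g^{(2)}\ge(1-4/j)g$. Fix $j$ so large that $g^{(2)}>\omega$ on the unit circle. Conditions (G1) and (G2) now hold.

Keep $Go$ fixed, and perturb the column $w=G(0,1)$ by a vector of small norm $\zeta$. Condition (G1) is unchanged, and $g^{(2)}>\omega$ persists by compactness. For $|t|\le t_0$, with $t_0$ small and fixed, $g(1,t)$ changes by at most $C\zeta|t|$. The right side of (3.6) is at least $c|t|$ there, so $g>N'$ persists for $0<|t|\le t_0|a|$. In the remaining directions it persists by compactness.

Thus (G2) holds for all sufficiently small perturbations. Condition (G3) holds with $L=1$, because $g$ and $N'$ are Lipschitz near $o$ and agree at $o$. Lemma 2.6 applies to each perturbation.

The frame $D$ does not depend on $w$. The map $((a,t),w')\mapsto(t,w'+aGo)$ identifies $X$ with $\mathbb R\times\mathbb R^{3j}$, and $\ker A$ becomes the line through $(-1,w)$. These kernels fill an open set of lines. Let $m=3j$, and let $\mathcal U$ consist of the matrices having such a kernel. This set is open, and both conclusions depend only on the kernel. □

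**Remark 3.5.** The property $D$-SNSP$_q$ requires that, for all $v\in\ker(AD)$ and $|T|\le k$, some $u\in\ker D$ satisfy

$$\|v_{T^c}\|_q^q-\|v_T+u\|_q^q\ge c\|Dv\|^q .$$

It implies (1.2) by [14, Theorem 3.2], so it fails throughout $\mathcal U$. Hence [14, Theorem 3.4] is false for every $q<1$. The gap is in [14, Lemma 2.6], whose proof passes from an infimum equal to zero to an attained nonpositive value. The exact recovery theorem of [14] and the case $q=1$ proved in [5] are unaffected.

## 4 Conclusion

For $0<q<1$, the property $D$-NSP$_q$ is necessary and sufficient for Hölder stable recovery by $l_q$-synthesis, with an exponent independent of the size of the dictionary. It is not sufficient for linear stability, even for Parseval frames and an open set of sensing matrices.

We determined the worst-case exponent exactly for $k=1$, and within a factor of six for $k=2$ and large $m$. For almost every matrix with the property, the exponent of the approximation error improves to $q$, which is optimal already at $k=2$.

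For $k\ge3$ the order of the worst-case exponent remains open. When $q$ is rational with denominator $b$ and $m\ge C_qk$, our bounds are

$$(2b)^{-C_0km}\le\theta_q(m,k)\le q\Big(\frac{3(k-1)}m\Big)^{k-1}.$$

For irrational $q$ and $k\ge3$, our positive lower bound is not explicit.
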